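# Mixing Points on an Interval When the Point Is Chosen First

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov chains on $n$ "dots" in an interval in which a uniformly random point is chosen and an adjacent dot moves to it, or toward it. For every rule that is left-right symmetric, scale-free, and has a bounded nonincreasing jump density, we prove total variation cutoff at a constant times $n^3\log n$ steps. The constant is $1/(2\pi^2)$ when a fair coin picks the dot, a chain proposed by Randall and Winkler. The theorem also covers the rule that moves the nearest dot, for which we have no reversibility, no eigenfunction and no formula for the stationary state.

## 1 Introduction

Local Markov chains that conserve a quantity, such as length or energy, relax by diffusion. They are expected to exhibit *cutoff*: the distance to stationarity should fall abruptly when the slowest diffusive mode sinks to the size of its equilibrium fluctuations. This picture does not call for any exact solvability, but its proofs have relied on exact formulas.

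The basic continuous example is due to Randall and Winkler [11]. It has $n$ dots on an interval, and a step resamples a random dot uniformly between its neighbors. They showed that it mixes in $\Theta(n^3\log n)$ steps, and Caputo, Labbé and Lacoin [4] proved cutoff at $n^3\log n/\pi^2$ for the continuous-time version. Both proofs follow Wilson [15] in using the fact that the mean positions solve a linear heat equation exactly. The same structure, together with an explicit reversible measure, is present in the cutoff theorems for symmetric exclusion [9, 10] and for convex gradient interfaces [5].

Randall and Winkler close by proposing chains in which the *point* is chosen first and a dot next to it is moved there. They note that these seem to need other methods. We call such chains *point-first*. Here are three examples.

* **Coin rule.** A fair coin decides whether the dot to the left or to the right moves to the point.
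* **Nearest-dot rule.** The nearest dot moves to the point.
* **Learning rule.** The nearest dot moves a fixed fraction $\gamma\in(0,1]$ of the way to the point. This is online $k$-means, or competitive learning, with constant gain and uniform data.

The gaps of the coin chain form the symmetric stick process, whose hydrodynamic limit is the porous medium equation [7]. Sasada [13] found the order of its spectral gap. For the learning rule, ergodicity with a fixed number of dots has been studied in [3]; see also the survey [6]. We know of no earlier determination of the mixing time in any of the three cases.

Two things go wrong with the usual approach. Long gaps are hit more often than short ones, so the drift is quadratic and the means obey no closed equation. Also, the last two rules have moves that cannot be reversed, and we know of no formula for their stationary states.

In general, we let a dot bounding the chosen gap advance by a fraction $s$ of that gap with probability $a(s)\,ds$. Here $a$ is bounded, nonincreasing, and the same for left and right. Section 2 gives the details.

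**THEOREM 1.1.** *Fix such a rule. There are constants $\kappa>0$ and $C$ such that, for every fixed $\delta\in(0,1)$, the number of steps needed to come within total variation distance $\delta$ of stationarity, from the worst start, is*
$$\frac{n^3\log n}{4\pi^2\kappa}+O\big(n^3(\log\log n)^{C}\big).$$
*The constant $\kappa$ equals $\int_0^1 s\,a(s)\,ds$ times the limiting stationary second moment of an interior gap, measured in units of the average gap. For the coin rule $\kappa=1/2$.*

Thus choosing the point first and tossing a coin is asymptotically twice as fast as choosing the dot first. To our knowledge, this is the first cutoff theorem for a diffusive conservative chain with both a nonlinear drift and an unknown stationary state.

In place of an eigenfunction we use a count of crossings. The gaps of the extreme chain cross those of any stationary chain, of any density, at most once. This squeezes the extreme chain between stationary ones tightly enough to give its decay rate down to the fluctuation scale. The stationary state itself is controlled by comparing it with shorter and shorter copies of the chain.

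Several ingredients are borrowed. The crossing property is a discrete form of Sturm's principle for parabolic equations [1]. Comparison with stationary chains is standard for attractive particle systems [12], and passing regularity from large scales to small ones is a theme of homogenization [2]. The two-phase coupling follows [11], and its second phase adapts the area argument of [4].

## 2 Point-First Chains

Put $N=n+1$ and stretch the interval to $[0,N]$. A state is $0=x_0\le x_1\le\dots\le x_N=N$, where $x_0$ and $x_N$ are immovable *walls*. The *gaps* are $\eta_i=x_i-x_{i-1}$.

A *rule* is a pair of bounded nonincreasing functions $a,a_e:(0,1)\to[0,\infty)$ with $0<\int a\le\frac12$ and $0<\int a_e\le1$. Let $a_i=a_e$ for the two end gaps and $a_i=a$ otherwise. A step picks a uniform point, which falls in some gap $i$. For each dot bounding this gap, with probability $a_i(s)\,ds$ that dot is the one to move, and it moves into the gap by $s\eta_i$. With the remaining probability nothing moves.

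The coin rule is $a=a_e=\frac12$. The learning rule is $a=\gamma^{-1}1_{s<\gamma/2}$, $a_e=\gamma^{-1}1_{s<\gamma}$, and $\gamma=1$ gives the nearest-dot rule.

In the proofs we perform steps at the times of a Poisson process of rate $N$. Gap $i$ then moves each of its dots by $u$ at rate $a_i(u/\eta_i)\,du$. Hence the drift of $x_k$ is
$$F_{k+1}-F_k,\qquad\text{where } F_i:=b_i\eta_i^2,\quad b_i:=\int_0^1 s\,a_i(s)\,ds. \tag{2.1}$$
The same rates define a chain on $[0,\rho N]$, said to have *density* $\rho$. If $X(t)$ has density 1, then $\rho X(\rho t)$ is a chain of density $\rho$. All our estimates transfer by this scaling.

Throughout, $N$ is large, $c$ and $C$ denote positive constants depending on the rule, and $O^*$ hides powers of $\log N$. An event is *very likely* if it fails with probability $O(N^{-p})$ for every $p$. We use two facts repeatedly.

* A chain with stationary law $\nu$, started from $\nu$, visits a set $E$ before time $T$ with probability at most $(1+NT)\nu(E)$. So very likely properties of $\nu$ very likely hold throughout any polynomial time.
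* Freedman's inequality [8, 14]: a martingale with jumps at most $J$ has probability at most $2\exp(-y^2/(2v+2Jy))$ of moving a distance $y$ while its predictable quadratic variation is at most $v$.

**LEMMA 2.1.** *From any start, and for $T\ge N^2$, the integral $\int_0^T\sum_i\eta_i^3\,dt$ has mean at most $CNT$. For each integer $l\ge1$ it exceeds $2lCNT$ with probability at most $2^{-l}$.*

*Proof.* Let $\tilde b_i=\int s^2a_i(s)\,ds<b_i$, and let $m_i\in\{1,2\}$ be the number of dots bounding gap $i$. Summing by parts, the drift of $\sum_k(x_k-k)^2$ is
$$\sum_i\big(2b_i\eta_i^2-(2b_i-m_i\tilde b_i)\eta_i^3\big)\le CN-c\sum_i\eta_i^3. \tag{2.2}$$
Since $\sum_k(x_k-k)^2\le N^3$, this bounds the mean. For the tail, use Markov's inequality and restart whenever the integral has gained $2CNT$. ∎

**The mark coupling.** Write $a_i(s)=\mu_i((s,1])$ almost everywhere, with $\mu_i$ a finite measure on $(0,1]$. Give each pair consisting of a gap $i$ and a bounding dot a Poisson process of *marks* $(t,\sigma,w)$, with intensity $dt\,\mu_i(d\sigma)\,dw$ on $w>0$. At a mark, the dot moves into the gap by $(\sigma\eta_i-w)_+$. This produces the correct rates.

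Suppose two chains, of any densities, use the same marks. Put $g=x-x'$ and $d_i=g_i-g_{i-1}=\eta_i-\eta_i'$. A mark of gap $i$ moves one of $g_{i-1},g_i$ toward the other by
$$\Delta=\big|(\sigma\eta_i-w)_+-(\sigma\eta_i'-w)_+\big|\le|d_i|.$$
Each of the following properties is therefore preserved:

* a constant upper or lower bound on $g$;
* the ordering of gaps, $d\ge0$;
* *single crossing*, meaning that no negative $d_i$ precedes a positive one.

If the chains have equal density and $g\ge0$, then under any Markovian coupling the *area* $\sum_k g_k$ has drift
$$-(F_1-F_1')-(F_N'-F_N)\le0. \tag{2.3}$$

The mark coupling also dissipates energy. Fix a level $z$ and let $v_k=(g_k-z)_+$. We claim that
$$\text{gap } i \text{ contributes at most } -c|v_i-v_{i-1}|^3 \text{ to the drift of } v_{i-1}^2+v_i^2. \tag{2.4}$$
To see this, add the effects of the same $(\sigma,w)$ on the two dots. By convexity the sum is never positive. Writing $D=|v_i-v_{i-1}|\le|d_i|$, the sum is at most $-D\Delta$ when $\Delta\le D/4$. As $w$ runs between $\sigma\eta_i$ and $\sigma\eta_i'$, the value $\Delta$ sweeps $(0,\sigma|d_i|)$ at unit speed. Integrating gives (2.4). It remains true if one end is a wall with $v=0$, since this only drops a nonnegative term.

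We will also compare chains with different sizes and index ranges. They *share the window* $[j,k]$ if gaps $j+1,\dots,k$ have the same rule and marks in both, and each of $j,k$ is a wall in both or in neither.

**LEMMA 2.2.** *Let two chains share $[j,k]$, and put $r=k-j$. Let $\tau$ be a stopping time before which $g_j\le z$, and either $g_k\le z$ always or $g_k>z$ always. Let $L$ be the last index in the window with $g_L\le z$, and set*
$$V=\sum_{j\le l\le L}v_l^2,\qquad W=\max_{j\le l\le L}v_l.$$
*Then $W$ is nonincreasing before $\tau$, and*
$$\mathbb E[V(t);\tau>t]\le Cr^7/t^2,\qquad \Pr[W(t)>1,\ \tau>t]\le2^{-\lfloor t/(Cr^4)\rfloor}.$$

*Proof.* The index $L$ can increase only when $g_{L+1}$ drops to $z$ or below, which adds a zero term. A decrease of $L$ only removes terms. So $W$ cannot grow, and by (2.4) the drift of $V$ is at most
$$-c\sum_{j<i\le L}|v_i-v_{i-1}|^3\le-cW^3/r^2\le-c\,r^{-7/2}V^{3/2}.$$
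By Jensen's inequality, $f(t)=\mathbb E[V(t);\tau>t]$ decreases at rate at least $c\,r^{-7/2}f^{3/2}$. This gives the first bound. It makes the probability in the second bound at most $\frac12$ at time $Cr^4$, from any start. Now iterate. ∎

**THEOREM 2.3.** *The chain has a unique stationary law $\nu$. The mean $\kappa_N:=\nu(F_i)$ does not depend on $i$, and $c\le\kappa_N\le C$.*

*Proof.* The state space is compact and the kernel is weakly continuous, so a stationary law exists. Apply Lemma 2.2 to $\pm g$ with $z=0$. For any two starts it gives
$$\mathbb E\sum_k g_k(t)^2\le CN^7/t^2, \tag{2.5}$$
which implies uniqueness. By (2.1), $\nu(F_i)$ is constant. The bounds follow from $\sum\eta_i^2\ge N$ and Lemma 2.1. ∎

For the coin rule the kernel is symmetric, so $\nu$ is uniform and $\kappa_N=N/(2N+2)$.

## 3 The Stationary State

**THEOREM 3.1.** *There is a constant $B\ge1$ such that, with $K=\lceil\log^BN\rceil$ and $H=K^7\sqrt N$, the following hold.*

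*(a) Under $\nu$, very likely every $K$ consecutive gaps have total length between $0.9K$ and $1.1K$. We call such a state* even.

*(b) Under $\nu$, very likely $|x_k-k|\le H$ and $\big|\sum_{i\le k}F_i-\kappa_Nk\big|\le H$ for all $k$.*

*(c) $\kappa_N=\kappa+O(N^{-1/7})$, where $\kappa>0$ does not depend on $a_e$.*

We first prove a crude form of (b), use it to obtain (a), and then return to (b). Write $\bar x_k=\nu(x_k)$. By Theorem 2.3, $\bar x_k-\bar x_{k-1}\le C$.

**LEMMA 3.2.** *If $h\ge1$ and $\nu(\max_k|x_k-\bar x_k|>h)\le N^{-10}$, then $|\bar x_k-k|\le Ch$ for all $k$.*

*Proof.* Take $1\le j<k\le N-1$ with integer midpoint $l$. Reflect a second stationary chain $\tilde x$ by setting $x_i'=\bar x_j+\bar x_k-\tilde x_{j+k-i}$. The rule is symmetric, so we may let $x$ and $x'$ share $[j,k]$.

With probability $1-O(N^{-4})$ we have $|g_j|,|g_k|\le2h$ up to time $N^5$. By Lemma 2.2 for $\pm g$, we then have $|g_l|\le2h+1$ at that time, with the same order of error probability. Taking expectations,
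$$|2\bar x_l-\bar x_j-\bar x_k|\le2h+2.$$
Put $e_l=\bar x_l-l$, so that $|e_1|,|e_{N-1}|\le C$. Choose $l$ maximizing $|e_l|$ and take the widest window centered at $l$. Then $2|e_l|\le|e_l|+C+2h+2$. ∎

**LEMMA 3.3.** $\nu(\max_k|x_k-k|>N^{0.9})\le\exp(-N^c)$.

*Proof.* Let $f$ be the average of $\ell=\lfloor N^{5/6}\rfloor$ consecutive positions. Run a stationary chain for time $T=N^{7/3}$ and put $M_t=\mathbb E[f(X(T))\mid\mathcal F_t]$. By (2.5),
$$|M_0-\nu(f)|\le C\big(N^7/(\ell T^2)\big)^{1/2}\le CN^{3/4}.$$
By (2.3), moving a dot by $u$ changes $M$ by at most $u/\ell$. So the jumps of $M$ are $O(N^{1/6})$, and its predictable quadratic variation is at most $C\ell^{-2}\int_0^T\sum\eta_i^3$.

Since $NT/\ell^2=O(N^{5/3})$, Lemma 2.1 and Freedman's inequality give $|f-\nu(f)|\le N^{0.85}$, except with probability $\exp(-N^c)$. Each $x_k$ lies between two such averages, or a wall and an average, whose means differ by $O(\ell)$. Hence $|x_k-\bar x_k|\le2N^{0.85}$, and Lemma 3.2 finishes the proof. ∎

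We fix $B\ge1$ with $Bc\ge2$, for this $c$. For a set $I$ of consecutive gaps, let $\eta(I)$ be their total length.

**LEMMA 3.4.** *Let $X$ be stationary from time $-N^5$ on, and let $I$ consist of at most $K$ consecutive gaps. There are stationary chains $X^+$ and $X^-$, Markov in a common filtration with $X$, with the following properties. Each has density $1+o(1)$ and has $R$ gaps, including those indexed by $I$, where $R^{0.95}\le10K\le R$. Very likely, at all times in $[0,N^4]$,*
$$\eta^-(I)-C\log\log N\le\eta(I)\le\eta^+(I)+C\log\log N.$$

*Proof.* Let $R_0=N$ and $R_{l+1}=\lceil R_l^{0.95}\rceil$. Stop at the last $R_m\ge10K$, so that $m=O(\log\log N)$. Let $\rho_0=1$ and $\rho_{l+1}=\rho_l(1+R_l^{-0.02})$, so that $\rho_m=1+o(1)$.

Choose nested blocks of $R_0,R_1,\dots,R_m$ gap indices, each as nearly centered on $I$ as the previous block allows. Let $X_0=X$. Let $X_{l+1}$ be a stationary chain of density $\rho_{l+1}$ on the next block, with its own walls, started independently at time $-N^5$. It uses the marks of $X_l$, except that an end gap which is not an end gap of $X_l$ gets fresh marks. The two chains share a window. Each end of this window is either a common wall or at distance at least $R_{l+1}/3$ from $I$.

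Let $g=X_{l+1}-X_l$. By Lemma 3.3 and the choice of $B$, very likely $g$ stays within $4R_l^{0.9}$ of a fixed linear function during $[-N^5,N^4]$. This function has slope at least $R_l^{-0.02}$. It therefore changes by at least $R_l^{0.93}/3$ between $I$ and any end that is not a common wall.

Suppose first that there is no common wall. Then Lemma 2.2 applies to every integer level $z$ within $5R_l^{0.9}$ of the values of the linear function on $I$. Very likely $W\le1$ for all these levels throughout $[0,N^4]$. Let $j<k$ be the indices bounding $I$. Taking $z=\lceil g_k\rceil$ gives $g_j\le g_k+2$.

If the left end is a common wall, normalize $g=0$ there. The preceding argument still applies to levels $z\ge0$. Lemma 2.2 for $-g$ at level $0$ gives $g\ge-1$. Taking $z=\max(\lceil g_k\rceil,0)$ again gives $g_j\le g_k+2$. A common right wall is symmetric.

Thus the length of $I$ in $X_l$ exceeds its length in $X_{l+1}$ by at most 2. Put $X^+=X_m$. For $X^-$, use the factors $1-R_l^{-0.02}$ and $g=X_l-X_{l+1}$. ∎

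*Proof of Theorem 3.1(a).* Apply Lemma 3.3 to $X^\pm$, noting that $R^{0.9}=o(K)$. Then take a union bound over $I$. ∎

To sharpen Lemma 3.3 we follow small perturbations by second-class particles, which we call *tracers*. A tracer sits in a gap. When a mark $(\sigma,w)$ of that gap moves a dot, the tracer crosses that dot with probability $\sigma$. From gap $i$ it thus jumps to each adjacent gap at rate $2b_i\eta_i$.

Given the marks, $\eta(t)$ is a continuous piecewise linear function of $\eta(0)$. By the chain rule, $\partial\eta_j(t)/\partial\eta_i(0)$ is the conditional probability that a tracer started at $i$ is at $j$.

Now take two states of equal density. Write $d(0)$ as a positive combination of differences of unit vectors $e_i-e_j$, with total weight $\|d(0)\|_1/2$. Let two tracers move together once they meet. Integrating the derivative along the segment between the two states gives
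$$\mathbb E\big[\|d(t)\|_1;\tau>t\big]\le\|d(0)\|_1\,\sup\Pr[\text{tracers from } i,j \text{ have not met by } t,\ \tau>t]. \tag{3.1}$$
The supremum is over the pairs $(i,j)$ used and over starting states on the segment. Here $\tau$ is any stopping time that does not depend on the tracers' coins.

Call a state *regular* if every $10K$ consecutive gaps have total length between $K$ and $20K$.

**LEMMA 3.5.** *Suppose $X$ is regular before the stopping time $\tau$. Let $Q$ be a tracer or a fixed gap. For bounded stopping times $s\le s'\le\tau$,*
$$\mathbb E[s'-s\mid\mathcal F_s]\le CK^2+C\,\mathbb E\Big[\int_s^{s'}\eta_Q^2\,dt\,\Big|\,\mathcal F_s\Big]. \tag{3.2}$$
*Consequently:*

*(i) from any stopping time before $\tau$, the expected wait until a given dot moves or $\tau$ occurs is at most $CK^2$;*

*(ii) for tracers started in adjacent gaps, $\Pr[\text{they have not met by }t,\ \tau>t]\le CK^2(1+t)^{-1/2}$.*

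*Proof.* Extend $\eta$ and $F$ by reflection in the walls. The drift of every $\eta_j$ is then $F_{j+1}-2F_j+F_{j-1}$. Put
$$Y_i=\sum_j\phi(j-i)\eta_j,\qquad\phi(m)=(10K-|m|)_+^2/K.$$
Up to time $\tau$ we have $0\le Y_i\le CK^2$. The function $\phi$ is $C$-Lipschitz. Its second difference is nonnegative away from $0$ and equals $2/K$ for $0<|m|<10K$. By regularity and Cauchy–Schwarz, the drift of $Y_i$ is at least $c-C\eta_i^2$.

If $Q$ is a tracer, the drift of $Y_Q$ has two more terms. The first is
$$2b_Q\eta_Q(Y_{Q+1}-2Y_Q+Y_{Q-1})\ge-C\eta_Q^2,$$
which is also correct in the end gaps, because $Y_0=Y_1$ and $Y_{N+1}=Y_N$. The second comes from the dot that moves when the tracer jumps. It is $O(\eta_Q^2)$ since $\phi$ is Lipschitz. Optional stopping now gives (3.2).

Before $\tau$ we have $\eta_Q^2\le20K\eta_Q$. So the last term of (3.2) is at most $CK$ times the expected number of jumps of the tracer, or of moves of a given dot bounding the fixed gap. This proves (i).

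For (ii), observe the distance between the tracers at their jumps. It is a simple random walk, except that a tracer in an end gap must step inward. The number $J$ of jumps before they meet thus satisfies $\Pr[J>j]\le C/\sqrt j$ and $\mathbb E\min(J,j)\le C\sqrt j$. By (3.2) and Markov's inequality, the probability in (ii) is at most
$$C/\sqrt j+C(K^2+K\sqrt j)/t.$$
For $t\ge1$ take $j=\lceil t\rceil$. ∎

*Proof of Theorem 3.1(b).* Let $f$ be $x_k$ or $\sum_{i\le k}F_i$. Then $|f|\le CN^2$, and on regular states $f$ is $CK$-Lipschitz for the $\ell^1$ distance between gap vectors. Put $T=N^5$ and $M_t=\mathbb E[f(X(T))\mid\mathcal F_t]$. By (2.5), $|M_0-\nu(f)|\le1$.

Call a state *good* if the chain started there stays even for time $T$ with probability at least $1-N^{-10}$. By (a) and Markov's inequality, the stationary chain is very likely good throughout $[0,T]$.

From a good state, a move displaces one dot by at most $1.1K$. Chains started on the segment between the states before and after this move stay within $1.1K$ of the chain started before it. They are therefore regular as long as that chain is even. By (3.1) and Lemma 3.5(ii), the move changes $M$ by at most $CK^4(1+T-t)^{-1/2}$.

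Moves occur at rate at most $N$. So while the chain is good, the predictable quadratic variation is at most $CK^8N\log N$. Freedman's inequality shows that very likely $|f-\nu(f)|\le K^6\sqrt N$. The means are supplied by Theorem 2.3 and Lemma 3.2. ∎

*Proof of Theorem 3.1(c).* Take stationary chains with $N$ and $N'\in[N,2N]$ gaps, with the same $a$ and possibly different end rules. Let them share $[1,N-1]$, and put $\chi_k=\min(k-1,N-1-k)/N$ on this window. By (2.4) for $\pm g$, the drift of $\sum\chi_kg_k^2$ is at most
$$-c\sum_i\chi_i|d_i|^3+\frac CN\max_k|g_k|\sum_i(F_i+F_i').$$
By (b), the second term has mean $O(H)$. As $\sum\chi_kg_k^2$ is bounded, there is a time at which $\mathbb E\sum\chi_i|d_i|^3\le CH$. Some interior gap then has $\mathbb E|d_i|^3\le CH/N$. By Cauchy–Schwarz, $|\mathbb EF_i-\mathbb EF_i'|\le C(H/N)^{1/3}\le N^{-1/7}$. Summing over doublings of $N$ proves (c). ∎

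## 4 The Slowest Mode

As in [11, 15], we follow the sum
$$S=\sum_k\sin(\pi k/N)\,(x_k-k).$$
Put $\omega_i=\cos(\pi(i-\frac12)/N)$ and $\theta=2\sin(\pi/2N)$. Then $\sum\omega_i=0$, and summation by parts gives
$$\sum_i\omega_i\eta_i=\theta S,\qquad\text{drift of }S=-\theta\sum_i\omega_iF_i. \tag{4.1}$$
Although $S$ is not an eigenfunction, we will show that for suitable chains it decays at rate
$$\lambda:=2\kappa_N\theta^2=\frac{2\pi^2\kappa}{N^2}\big(1+O(N^{-1/7})\big).$$

Let $\varepsilon$ be either a small constant $\varepsilon_0$ or $1/\log N$. The *$\varepsilon$-levels* are $1$ and the numbers $1\pm\varepsilon(1-\varepsilon)^j$, $j\ge0$, that are at distance at least $N^{-1/2}$ from $1$. There are $O^*(1)$ of them, and consecutive levels $\rho<\rho'$ satisfy
$$\rho'-\rho\le2\varepsilon|\rho-1|+2N^{-1/2}.$$

Sample one state $x$ from $\nu$. For every level $\rho$ of either kind, and for $\rho=\frac12,\frac32$, start a *reference chain* from $\rho x$ at time $-N^5$. All chains in this section use the same marks. Each reference chain is stationary, and its gaps $\xi_i^\rho$ are nondecreasing in $\rho$ at all times.

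We work on the time interval $[0,N^2\log^2N]$, where two things very likely hold throughout.

* Each reference chain, divided by its density, satisfies the bounds of Theorem 3.1(a) and (b).
* For each chain considered, and each weight $\varphi_k=1$, $k/N$ or $\sin(\pi k/N)$, the increments of $\sum\varphi_kx_k$ equal the integrated drift up to $O^*(N^{3/2})$. This follows from Lemma 2.1 and Freedman's inequality, whatever the start.

The next two lemmas hold on this event. A chain of density 1 is *$\varepsilon$-squeezed* if $\xi^{1-\varepsilon}\le\eta\le\xi^{1+\varepsilon}$ and $\eta-\xi^\rho$ has a single crossing for every $\varepsilon$-level $\rho$. This property is preserved in time.

**LEMMA 4.1.** *If a chain is $\varepsilon$-squeezed at time $s$, then for $t\ge s$*
$$S(s)e^{-(1+C\varepsilon)\lambda(t-s)}-O^*(N^{3/2})\le S(t)\le S(s)e^{-(1-C\varepsilon)\lambda(t-s)}+O^*(N^{3/2}),$$
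*and $\max_k|x_k(t)-k|\le CS(t)/N+O^*(\sqrt N)$. Here $C$ does not depend on $\varepsilon$.*

*Proof.* Fix a time. Let $n_\rho$ be the last $i$ with $\eta_i>\xi_i^\rho$, or $0$ if there is none, except that we set $n_{1-\varepsilon}=N$. Then $n_\rho$ is nonincreasing in $\rho$ and $n_{1+\varepsilon}=0$. For consecutive levels $\rho<\rho'$, single crossing gives
$$\xi_i^\rho\le\eta_i\le\xi_i^{\rho'}\qquad\text{for }n_{\rho'}<i\le n_\rho.$$
Put $r_i=\rho$ on this stretch. The sequence $r$ is nonincreasing. Let $D=\sum|r_i-1|$.

Let $h_i$ be any monotone sequence with $|h_i|\le1$. On each stretch, use the displayed bounds, Theorem 3.1(b) and summation by parts. The error is $O(H)$ plus $O(\rho'-\rho)$ per index. Adding over the stretches gives
$$\sum h_i\eta_i=\sum h_ir_i+O(E),\qquad\sum h_iF_i=\kappa_N\sum h_i(2r_i-1)+O(E), \tag{4.2}$$
where $E=\varepsilon D+O^*(\sqrt N)$. In the second formula we also used $|r_i^2-(2r_i-1)|\le\varepsilon|r_i-1|$.

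Next we bound $D$. Let $\bar r$ be the average of $r$. Taking $h=1$ gives $N|\bar r-1|=O(E)$. The partial sums $P_k=\sum_{i\le k}(r_i-\bar r)$ are concave and vanish at both ends, so
$$\sum|r_i-\bar r|=2\max_kP_k\le C\theta\sum_k\sin(\pi k/N)P_k=C\sum\omega_ir_i.$$
Hence $D\le C\theta S+O(E)$. For $\varepsilon_0$ small enough this yields $D\le C\theta S+O^*(\sqrt N)$.

Taking $h_i=1_{i\le k}$ in (4.2) now bounds $|x_k-k|$. Taking $h=\omega$ and using (4.1) gives
$$|\text{drift of }S+\lambda S|\le C\varepsilon\lambda S+O^*(N^{-1/2}).$$
We may assume $C\varepsilon_0\le\frac12$. Subtract from $S$ its martingale part, which is $O^*(N^{3/2})$, and integrate the two resulting differential inequalities. ∎

The *top* chain starts with every dot at the right wall, and the *bottom* chain with every dot at the left wall. All the length of the top chain starts in gap 1. So at all times it has a single crossing with every other chain. Let $A_0\ge0$ be the area between it and the reference chain of density 1.

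**LEMMA 4.2.** *For each $s$, the top chain is $\varepsilon$-squeezed from time $s+C\varepsilon^{-1}\big(A_0(s)+O^*(N^{3/2})\big)$ on.*

*Proof.* The drift of $\sum(1-k/N)x_k$ is $N^{-1}\sum F_i-F_1$. Applying this to a reference chain gives
$$\int_s^tF_1^\rho=\kappa_N\rho^2(t-s)+O^*(N^{3/2}),$$
and the same holds for $F_N^\rho$.

Suppose that $\eta\le\xi^{1+\varepsilon}$ fails at time $t$. Then it failed throughout $[s,t]$, and single crossing forces $\eta_1\ge\xi_1^{1+\varepsilon}$ during that time. By (2.3), the drift of $A_0$ was at most $-(F_1^{1+\varepsilon}-F_1^1)$. Therefore
$$0\le A_0(t)\le A_0(s)-\kappa_N\varepsilon(t-s)+O^*(N^{3/2}).$$
If instead $\eta\ge\xi^{1-\varepsilon}$ fails at time $t$, then $\eta_N\le\xi_N^{1-\varepsilon}$ throughout $[s,t]$, and the same bound follows. ∎

## 5 The Upper Bound

Put $t_*=(\log N)/(2\lambda)$, so that $Nt_*=n^3\log n/(4\pi^2\kappa)+o(n^3)$. We first bring the expected area between the extreme chains below the fluctuation scale $N^{3/2}$. Then we align the dots exactly.

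**LEMMA 5.1.** *For every fixed $p$ there is a time $t_2=t_*+O(N^2(\log\log N)^{B+2})$ at which the expected area between the top and bottom chains is at most $N^{3/2}/\log^pN$.*

*Moreover, very likely both chains are regular and satisfy $\max_k|x_k-k|\le H_1$ throughout $[t_2,t_2+N^2]$, where $H_1=O^*(\sqrt N)$ does not depend on $p$.*

*Proof.* By Lemma 4.2, the top chain is $\varepsilon_0$-squeezed at time $CN^2$. By Lemma 4.1, $A_0\le N^2/\log N$ after a further time $CN^2\log\log N$. By Lemma 4.2 again, the chain is $(1/\log N)$-squeezed a time $CN^2$ later. Lemma 4.1 then gives $\max|x_k-k|=O^*(\sqrt N)$ from time
$$t_1=t_*+CN^2\log\log N$$
on. The bottom chain is symmetric. The gaps of both lie between $\xi^{1/2}$ and $\xi^{3/2}$, so both are regular. This proves the second assertion.

The two chains have a single crossing with each other, so $\|d(t_1)\|_1=2\max_kg_k=O^*(\sqrt N)$. We shrink this by (3.1). Any chain started at time $t_1$ on the segment between them also has its gaps between $\xi^{1/2}$ and $\xi^{3/2}$. The bound $\eta_Q\le20K$ is now too wasteful, and we replace it by showing that a tracer seldom sees a gap longer than
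$$\Lambda=(\log\log N)^{B+1}.$$

Apply Lemma 3.4 to the reference chain of density $\frac32$, once for each single gap $i$. This gives a small chain $X^i$ with at most $K^2$ gaps. Let $\tau$ be the first time that one of the resulting upper bounds fails, or that the reference chain of density $\frac12$ or $\frac32$, divided by its density, is not even. Very likely $\tau>N^3$.

By Theorem 3.1(a) applied to $X^i$, its stationary probability of having a gap longer than $\Lambda/3$ is $O(K^{-26})$. Now condition on everything up to time $u-K^{20}$, and compare $X^i$ with a fresh stationary copy. By (2.5), the conditional probability that $X^i$ has a gap longer than $\Lambda/2$ at time $u$ is $O(K^{-26})$.

Before $\tau$ a tracer jumps at rate $O(K)$. So during this time it travels at most $K^{22}$ gaps, except with probability $e^{-K}$. A union bound over the gaps it can reach gives
$$\mathbb E\big[\eta_Q(u)^2;\ \eta_Q(u)>\Lambda,\ \tau>u\ \big|\ \mathcal F_{u-K^{20}}\big]\le CK^2\cdot K^{22}\cdot K^{-26}=CK^{-2}.$$

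Start two tracers anywhere at a time $s\ge t_1$ before $\tau$. Let $s'$ be the least of their meeting time, $\tau$, and $s+t$. They make at most $N^2$ jumps in expectation before meeting, so $\mathbb E\int_s^{s'}\eta_Q\le CN^2$. Splitting the integral in (3.2) according to whether $\eta_Q\le\Lambda$, we get
$$\mathbb E[s'-s\mid\mathcal F_s]\le C\Lambda N^2+CK^{22}+Ct/K^2.$$
This is at most $t/2$ when $t$ is a large constant times $\Lambda N^2$. Each period of this length therefore halves the probability in (3.1). The area is at most $N\|d\|_1$, so $O(\log\log N)$ periods suffice. The exceptional events contribute $o(1)$ to the expectation. ∎

**LEMMA 5.2.** *For a suitable $p$, after $\lceil N(t_2+2N^2)\rceil$ steps the distance to stationarity is $o(1)$, uniformly in the start.*

*Proof.* We couple the top chain $X$ with an arbitrary chain $Y$, step by step. A step of $X$ moves dot $k$ to $dy$ with probability $q_k^X(y)\,dy/N$, where
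$$q_k^X(y)=\mu_{k+1}\{\sigma:\ y<(1-\sigma)x_k+\sigma x_{k+1}\}\qquad(y>x_k), \tag{5.1}$$
and symmetrically for $y<x_k$. With probability $\min(q_k^X,q_k^Y)(y)\,dy/N$, both chains move dot $k$ to $y$; we call this a *match*. Otherwise each chain draws independently from what remains of its step distribution, which may include staying put.

Suppose $X\ge Y$. The function $q_k^X-q_k^Y$ is nonpositive below $Y_k$, nondecreasing between $Y_k$ and $X_k$, and nonnegative above $X_k$. So some point of $[Y_k,X_k]$ separates the unmatched destinations of the two dots, and the order is preserved.

Run the coupled steps at rate $N$. Let $g=X-Y$ and $A=\sum g_k$. By (2.3), $A$ is a supermartingale. Under the mark coupling $Y$ would lie between the bottom and top chains, so Lemma 5.1 controls its law. In particular $\mathbb EA(t_2)\le N^{3/2}/\log^pN$.

Put $A_1=N^{3/2}/\log^{p-1}N$. Let $\tau$ be the first time from $t_2$ on at which $X$ is not regular, or $\max g>2H_1$, or $A>A_1$, capped at $t_2+N^2$. By Lemma 5.1 and the maximal inequality, $\tau=t_2+N^2$ with probability $1-o(1)$. We claim that for $t_2\le s<\tau$, conditionally on $\mathcal F_s$,
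$$\mathbb E\int_s^\tau A\,dt\le CK^6A_1H_1\,A(s). \tag{5.2}$$

Put $\zeta_i=\max(\eta_i^X,\eta_i^Y)$ and $G_i=\max(g_{i-1},g_i)$. We first show that the squared jumps of $A$ accumulate at rate at least
$$c\sum_{1<i<N}\zeta_i^2\min(G_i,\zeta_i). \tag{5.3}$$
In an unmatched step, let $U$ and $V$ be the independent displacements made by $X$ and $Y$. The law of $V$ on $(0,\infty)$ has a nonincreasing density, so it is a mixture of uniform laws on intervals $(0,\beta)$. Since $u^2-u\beta+\beta^2/3\ge u^2/4$, it follows that $\mathbb E(u-V)^2\ge u^2/4$ for all $u>0$. The symmetric statement holds for $U$, and therefore
$$\mathbb E(U-V)^2\ge\tfrac18\,\mathbb E(U_+^2+V_-^2).$$
If $\eta_i^X\ge\eta_i^Y$, then $G_i=g_i$. By (5.1), the unmatched rightward displacements of dot $i-1$ of $X$ then cover the interval from $\sigma(\zeta_i-G_i)_+$ to $\sigma\zeta_i$, with intensity $\mu_i(d\sigma)$. If $\eta_i^X<\eta_i^Y$, the same holds for the leftward displacements of dot $i$ of $Y$. This proves (5.3).

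Up to time $\tau$ we have $A\le2A_1$. Optional stopping for the concave increasing function $A(4A_1-A)$ shows that the expected sum of squared jumps after $s$ is at most $4A_1A(s)$. For the end gaps, (2.3) gives $\mathbb E\int_s^\tau(\zeta_1G_1+\zeta_NG_N)\le CA(s)$.

Let $0<\alpha<1$. When $\zeta_i\ge\alpha$ we have $\zeta_iG_i\le2H_1\alpha^{-2}\zeta_i^2\min(G_i,\zeta_i)$. Since also $\sum G_i\le2A$,
$$\mathbb E\int_s^\tau\sum_i\zeta_iG_i\le2\alpha\,\mathbb E\int_s^\tau A+C\alpha^{-2}A_1H_1A(s). \tag{5.4}$$

On the other hand, $g_k$ is constant between moves of dot $k$. By Lemma 3.5(i) applied to $X$, each such period, cut off at $\tau$, has conditional expected length at most $CK^2$. The values of $g_k$ just after these moves accumulate at a rate equal to $g_k$ times the rate of moves, plus the drift of $g_k$. This is at most $C(\zeta_kG_k+\zeta_{k+1}G_{k+1})$. Summing over $k$,
$$\mathbb E\int_s^\tau A\le CK^2\Big(A(s)+\mathbb E\int_s^\tau\sum_i\zeta_iG_i\Big).$$
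Inserting (5.4) with $\alpha=c/K^2$ proves (5.2).

Choose $p$ so that $CK^6A_1H_1\le N^2/\log^2N$. The quantity $\mathbb E[A(t);\tau>t]$ is nonincreasing. By (5.2) it halves in every period of length $2N^2/\log^2N$. It is therefore below $N^{-10}$ from time $t_2+N^2/2$ on.

By (5.1), unmatched moves occur at rate at most $\sum_k\|q_k^X-q_k^Y\|_1\le CA$. So with probability $1-o(1)$ none occurs in the remaining time $N^2/2$. By Lemma 3.5(i) and Markov's inequality, with probability $1-o(1)$ every dot moves in that time. Then every dot has been matched, and $X=Y$ from then on.

With probability $1-o(1)$ this took at most $N(t_2+2N^2)$ steps. The estimate is uniform in the start of $Y$, which may in particular be stationary. ∎

## 6 The Lower Bound

**LEMMA 6.1.** *For a suitable $C$ there is a start from which the distance to stationarity after $\lfloor Nt_*-CN^3\log\log N\rfloor$ steps is $1-o(1)$.*

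*Proof.* Take $\varepsilon=1/\log N$. At time $0$, set $\eta_i=\xi_i^{1+\varepsilon}$ for $i<j$ and $\eta_i=\xi_i^{1-\varepsilon}$ for $i>j$. Choose $j$ and an intermediate value of $\eta_j$ so that the total length is $N$. This state is $\varepsilon$-squeezed and independent of future marks.

By Theorem 3.1(b), very likely $j=N/2+O^*(\sqrt N)$ and $S(0)\ge c\varepsilon N^2$. Lemma 4.1 then gives, simultaneously for all $t\le t_*$,
$$S(t)\ge c\varepsilon N^{3/2}e^{\lambda(t_*-t)}-O^*(N^{3/2}).$$
For a large constant $C'$, this exceeds $NH$ at all times up to $t_*-C'N^2\log\log N$. If $C=C'+1$, then with probability $1-o(1)$ the chain has made the stated number of steps by that time.

Under $\nu$, however, Theorem 3.1(b) shows that very likely $|S|\le NH$. So the distance from our random start is $1-o(1)$. By convexity, the same is true for some deterministic start. ∎

The distance to stationarity is nonincreasing in the number of steps. Lemmas 5.2 and 6.1, with Theorem 3.1(c), therefore prove Theorem 1.1.

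## 7 Remarks

Although $\kappa$ is not explicit in general, it is easy to bracket. Let $b=\int s\,a(s)\,ds$ and $\tilde b=\int s^2a(s)\,ds$. Take stationary means in the identity (2.2), and use $N^2\le(\sum\mathbb E\eta_i^2)^2\le N\sum\mathbb E\eta_i^3$, applying the second inequality to the interior gaps. In the limit this gives
$$b\le\kappa\le\frac{b^2}{b-\tilde b}.$$
For the learning rule, the coefficient of $n^3\log n$ thus lies between $(1-\gamma/3)\cdot2/(\pi^2\gamma)$ and $2/(\pi^2\gamma)$. In particular, the nearest-dot chain is slower than the dot-first chain of [11] by a factor between $4/3$ and $2$.

We expect the true cutoff window to have order $n^3$; our argument loses a power of $\log\log n$. The proof uses left-right symmetry, the monotonicity of $a$, and the existence of extreme states. It does not cover biased rules, rules that favor the farther dot, or dots on a circle.
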